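\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\head}[1]{\medskip\underline{#1}\par\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{The Cost of Non-Unitary Symmetries\\ for Gaussian Non-Hermitian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 38 Bernard--LeClair classes are defined by unitarily implemented symmetries. We ask how far this rule can be relaxed, taking as the cost of an implementation its normalized Hilbert--Schmidt condition number. For the three Ginibre ensembles of even size $N$ we prove that, with probability tending to one, the cheapest similarity between a matrix and its transpose costs $N$, up to powers of $\log N$. The same holds for pseudo-hermitian metrics in the real and quaternion ensembles. Other distinctions are lost much earlier. In probability, a quaternion Ginibre matrix enters the real class at cost $O(\sqrt N\log N)$, and a Gaussian complex antisymmetric matrix enters the symplectic Lie algebra class at cost $O(\log^2N)$. These last two results are upper bounds only.
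\end{abstract}

Bernard and LeClair \cite{BL} extended the Ginibre ensembles \cite{Gin} to a list of symmetry classes of non-hermitian matrices, 38 in number; see also \cite{KSUS}. They pointed out that the list depends on the symmetries being implemented by unitary matrices. Without this rule it partly collapses. Every matrix is similar to its transpose through a symmetric matrix \cite{TZ}, and every diagonalizable matrix with an antilinear symmetry is pseudo-hermitian \cite{Mos}. The two extremes, unitary implementations and arbitrary invertible ones, have been compared in detail \cite{GT,Wang}. Well conditioned symmetrizers have been sought numerically \cite{DU}, but for a Gaussian matrix we know of no earlier lower bound on their condition number that grows with $N$. In this note we find the threshold, up to logarithms, for the transposition symmetry of Ginibre matrices. We also exhibit two pairs of classes which merge far below it.

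\section{What does a symmetry cost?}

Three of the four types of symmetry of \cite{BL} will occur:
\begin{align*}
\text{type }C:&\quad h=\epsilon_c\,c\,h^Tc^{-1}, &c^T&=\pm c,\\
\text{type }Q:&\quad h=q\,h^\dagger q^{-1}, &q^\dagger&=q,\\
\text{type }K:&\quad h=k\,h^*k^{-1}, &kk^*&=\pm1 .
\end{align*}
We only ask that $c,q,k$ be invertible. They may depend on $h$, as they already do in \cite{BL} through the choice of gauge.

\medskip
(i) \underline{The ensembles.}\\
The size $N$ is even, and $L=\log N$. Each class carries the Gaussian measure of \cite{BL}, scaled so that $\E|h_{ab}|^2=1$ for $a\ne b$. The complex, real and quaternion Ginibre ensembles have respectively no symmetry, $k=1$, and $k=J:=1\otimes i\sigma_y$. The antisymmetric ensemble has $c=1$, $\epsilon_c=-$.

We write w.h.p.\ for ``with probability tending to one'', and $X=O_P(a_N)$ when $X/a_N$ is bounded in probability. In estimates, $C$ is an absolute constant which may change from line to line, and $N$ is large. In all four ensembles the spectrum is almost surely simple, and w.h.p.\ $\|h\|_\op\le3\sqrt N$.

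\medskip
(ii) \underline{The cost.}\\
Let $\|c\|^2=\Tr cc^\dagger$. We use Turing's condition number \cite{Tur},
\[
\kappa(c)=N^{-1}\|c\|\,\|c^{-1}\| .
\]
One has $\kappa(c)\ge1$, with equality exactly for multiples of unitary matrices. Since $\kappa(c)\le\|c\|_\op\|c^{-1}\|_\op$, our lower bounds also hold for the operator norm condition number. Our upper bounds concern $\kappa$ only.

\medskip
(iii) \underline{The results.}

\begin{theorem}\label{t1}
Let $h$ be a complex, real or quaternion Ginibre matrix. There is an absolute constant $A$ such that, w.h.p., every invertible $c$ with $h=ch^Tc^{-1}$ satisfies
\[
\kappa(c)\ge N/L^{A}.
\]
Conversely, there is a symmetric such $c$ with $\kappa(c)=O_P(N)$ in the complex and quaternion cases, and $\kappa(c)=O_P(NL)$ in the real case. In the real and quaternion cases the same two bounds hold for hermitian $q$ with $h=qh^\dagger q^{-1}$.
\end{theorem}

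\begin{theorem}\label{t2}
A quaternion Ginibre matrix has a type $K$ symmetry with $kk^*=+1$ and $\kappa(k)=O_P(\sqrt N\,L)$.
\end{theorem}

\begin{theorem}\label{t3}
A matrix of the antisymmetric ensemble has a type $C$ symmetry with $\epsilon_c=-$, $c^T=-c$ and $\kappa(c)=O_P(L^2)$.
\end{theorem}

Every relation of \cite{BL} other than $h=ch^Tc^{-1}$ forces a symmetry of the spectrum. So, by Theorem \ref{t1}, a complex Ginibre matrix stays w.h.p.\ outside the other 37 classes up to cost $N/L^A$, and the power of $N$ cannot be improved. By Theorem \ref{t3}, the list as a whole does not survive a cost of order $\log^2N$.

The lower bound also quantifies two classical facts about symmetric matrices. W.h.p., for a Ginibre matrix $h$,
\begin{equation}\label{cor}
\begin{aligned}
uhu^{-1}\text{ symmetric}&\ \Longrightarrow\ \|u\|_\op\|u^{-1}\|_\op\ge\sqrt N/L^{A},\\
h=s_1s_2,\ \ s_i^T=s_i&\ \Longrightarrow\ \|s_1\|_\op\|s_2\|_\op\ge N\|h\|_\op/L^{A}.
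\end{aligned}
\end{equation}

\section{Eigenvectors of Ginibre matrices.}

In this section and the next, $h$ belongs to one of the three Ginibre ensembles. Let $r_j,l_j$ be unit vectors with $hr_j=\lambda_jr_j$ and $h^Tl_j=\lambda_jl_j$. The self-overlap of $\lambda_j$ is $O_j=|l_j^Tr_j|^{-2}$. Writing $hc=ch^T$ in the eigenbasis shows that its invertible solutions are
\begin{equation}\label{param}
c=\sum_jd_j\,r_jr_j^T,\qquad c^{-1}=\sum_j\tilde d_j\,l_jl_j^T,\qquad |d_j\tilde d_j|=O_j ,
\end{equation}
with arbitrary $d_j\neq0$.

The study of overlaps through triangular forms is due to Chalker and Mehlig \cite{CM}. That $O_j$ is typically of order $N$ is known in several settings \cite{CM,BD,CES}. We derive the estimates we need in a form common to the three ensembles. Most of the work takes place in the disc
\[
\Omega=\{z:\ |z-i\sqrt N/3|\le\sqrt N/6\}.
\]

For the real ensemble we use the following remark. If $r$ is a unit eigenvector of a real matrix $Z$, with eigenvalue $\lambda$, then
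\begin{equation}\label{nonreal}
1-|r^Tr|\ge(\im\lambda)^2/\|Z\|_\op^2 .
\end{equation}
Indeed, choose the phase so that $r^Tr\ge0$. Then $\re r\perp\im r$, $\|\re r\|^2\ge\frac12$ and $2\|\im r\|^2=1-r^Tr$, while $Z\im r=\re\lambda\,\im r+\im\lambda\,\re r$.

\head{Counting eigenvalues.}
Uniformly on $\Omega$, the correlation functions of the $N$ eigenvalues satisfy
\begin{equation}\label{rho}
\rho_1=1/\pi+O(1/N),\qquad \rho_2(z,w)\le\rho_1(z)\rho_1(w)+e^{-N/C}.
\end{equation}
In the complex case this is immediate from Ginibre's determinantal formula. In the real \cite{BS} and quaternion \cite{Kan} cases, the Pfaffian formulas state that in the upper half plane
\[
\rho_1(z)=|D(z,\bar z)|,\qquad \rho_2(z,w)=\rho_1(z)\rho_1(w)+|D(z,w)|^2-|D(z,\bar w)|^2 .
\]
With $\omega(z)=e^{-\re z^2/2}\operatorname{erfc}(\sqrt2\,|\im z|)^{1/2}\le e^{-|z|^2/2}$, the two kernels are
\begin{align*}
D&=\frac{z-w}{\sqrt{2\pi}}\,\omega(z)\omega(w)\sum_{m\le N-2}\frac{(zw)^m}{m!},\\
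D&=\frac2\pi|\im z\,\im w|^{1/2}e^{-(|z|^2+|w|^2)/2}\sum_{0\le n\le m<N/2}\frac{z^{2m+1}w^{2n}-w^{2m+1}z^{2n}}{(2m+1)!!\,(2n)!!}.
\end{align*}
For $|z|,|w|\le\sqrt N/2$, completing the sums changes $D$ by $O(e^{-N/C})$, by the Poisson tail bound. The complete sums are $e^{zw}$ and $e^{(z^2+w^2)/2}\int_0^{z-w}e^{-t^2/2}dt$. For $z,w\in\Omega$ they give
\[
|D(z,w)|\le CN\big(e^{-|z-\bar w|^2/2}+e^{-(\im z)^2-(\im w)^2}\big),\qquad |D(z,\bar z)|=1/\pi+O((\im z)^{-2}),
\]
which proves (\ref{rho}). In the real case the formula also gives $\rho_1\le1/\pi$ everywhere off the real axis.

By (\ref{rho}), for $\varphi\ge0$ supported in $\Omega$,
\begin{equation}\label{var}
\operatorname{Var}\sum_j\varphi(\lambda_j)\le\int\varphi^2 .
\end{equation}

\head{Triangular forms.}
Let $\mu_1,\dots,\mu_m$ be a list of distinct eigenvalues in $\Omega$, chosen by a rule which depends only on the spectrum. A unitary change of basis preserving the class brings $h$ to block upper triangular form, with diagonal blocks $Z_1,\dots,Z_m,h'$. In the complex case $Z_a=\mu_a$. Otherwise $Z_a$ is $2\times2$, with eigenvalues $\mu_a,\bar\mu_a$. We choose the basis uniformly among those which achieve this, and call $X_a$ the block row to the right of $Z_a$.

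The Jacobian of this decomposition depends only on the diagonal blocks \cite{Meh}. So does the condition that the list is the chosen one. Hence, \emph{given the diagonal blocks, the $X_a$ are independent, with Gaussian entries of the same law as in the original ensemble.}

Let $w_a$ be a unit row vector with $w_aZ_a=\mu_aw_a$, and put $x_a=w_aX_a$. The entries of $x_a$ are independent centered Gaussians of variance one. They are standard complex Gaussians in the complex and quaternion cases. In the real case, if $\|Z_a\|_\op\le3\sqrt N$, then (\ref{nonreal}) shows that $x_a$ has the law of $\sqrt\gamma$ times a standard complex Gaussian vector plus an independent vector, with $\gamma=1/324$. A shift can only decrease a centered Gaussian integral. Thus in all cases, for a fixed matrix $F$,
\begin{equation}\label{laplace}
\E\,e^{-\|x_aF\|^2}\le\det(1+\gamma F^\dagger F)^{-1}\qquad\text{if }\|Z_a\|_\op\le3\sqrt N .
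\end{equation}

Now let $r$ be an eigenvector whose eigenvalue $\lambda\in\Omega$ is not among $\mu_1,\dots,\mu_a$. Let $r_{>a}$ be its part below block $a$. Its component in block $a$ is $(\lambda-Z_a)^{-1}X_ar_{>a}$. Put $g_a=\|r_{\ge a}\|^2/\|r_{>a}\|^2$. Conditionally on the diagonal blocks and on the $X_b$ with $b>a$,
\begin{align}
\E\,g_a&\le1+C|\lambda-\mu_a|^{-2}&&\text{if }\|Z_a\|_\op\le3\sqrt N,\label{up}\\
\E\,g_a^{-1}&\le e^{-t+3t^2}&&\text{if }0\le t\le|\lambda-\mu_a|^{-2}.\label{down}
\end{align}
For (\ref{up}), Cramer's rule and $|\lambda-\bar\mu_a|\ge\sqrt N/3$ give $\|(\lambda-Z_a)^{-1}\|_\op\le C/|\lambda-\mu_a|$. For (\ref{down}), multiplying by $w_a$ gives $g_a\ge1+t|\xi|^2$, where $\xi=x_ar_{>a}/\|r_{>a}\|$ has $\E|\xi|^2=1$ and $\E|\xi|^4\le3$. One concludes with $1/(1+y)\le1-y+y^2$.

Finally, let $\lambda_j$ be an eigenvalue of $h'$, and $r_j'$ the part of $r_j$ in the last block. Since $l_j$ is supported in that block,
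\begin{equation}\label{Og}
O_j\ge\|r_j'\|^{-2}=g_1\cdots g_m .
\end{equation}

\head{The sum of the overlaps.}
We claim that
\begin{equation}\label{sumO}
\sum_jO_j=O_P(N^2)\ \text{ (complex, quaternion)},\qquad \sum_jO_j=O_P(N^2L)\ \text{ (real)}.
\end{equation}
Replace one row of $h$, or one pair of rows in the quaternion case, by $s_0y_0+s_1y_1+s_2y_2$. Here the $y_i$ are independent copies of it and $s\in S^2$. Each matrix $h(s)$ has the law of $h$. For fixed $\lambda$, the equation $\det(h(s)-\lambda)=0$ has degree at most two in $s$. By B\'ezout's theorem it has at most eight non-degenerate solutions on $S^2$. The area formula gives, for a Borel set $U\subset\mathbb C$,
\[
\int_{S^2}\sum_{\lambda_j(s)\in U}|\operatorname{Jac}\lambda_j(s)|\,ds\le8|U| .
\]
At fixed $s$, the derivatives $\delta h$ in two orthonormal tangent directions are independent Gaussian rows, independent of $h(s)$. Moreover $\delta\lambda_j=l_j^T\delta h\,r_j/l_j^Tr_j$. So the conditional mean of $|\operatorname{Jac}\lambda_j|$ is a constant times $O_j\theta_j$ times the squared norm of $l_j$ on the chosen rows. Here $\theta_j=(1-|r_j^Tr_j|^2)^{1/2}$ in the real case, and $\theta_j=1$ otherwise. Summing over the choice of rows,
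\begin{equation}\label{area}
\E\sum_{\lambda_j\in U}O_j\theta_j\le CN|U| .
\end{equation}
Taking for $U$ the disc of radius $3\sqrt N$ settles the complex and quaternion cases.

In the real case we work on the event $\|h\|_\op\le3\sqrt N$. By (\ref{nonreal}) and (\ref{area}), each strip $y\le|\im\lambda|\le2y$ contributes at most $CN^2$ to the mean of $\sum O_j$. It takes $O(L)$ strips to reach $y=1/N$. Since $\rho_1\le1/\pi$, w.h.p.\ no non-real eigenvalue is closer than that to the axis. For the real eigenvalues, the same argument with a circle in place of $S^2$ gives $\E\sum O_j^{1/2}|l_j(1)|\le C\sqrt N$. By orthogonal invariance, $|l_j(1)|$ may be replaced by its average over the unit sphere, which is of order $N^{-1/2}$. Hence $\sum O_j^{1/2}=O_P(N)$ over the real eigenvalues, and (\ref{sumO}) follows.

\section{An obstruction to all implementations.}

If the matrices $r_jr_j^T$ were orthonormal, and likewise the $l_jl_j^T$, the lower bound would follow at once from (\ref{param}) and $O_j\approx N$. They are not, and the $d_j$ may be chosen after seeing $h$ so as to produce cancellations. Such cancellations do occur in a symmetric matrix, where $c=1$ however large the overlaps are. We show that they cannot occur in a Ginibre matrix.

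Put $\ell=L^8$. We call \emph{centers} the points of the lattice $10\ell\,\mathbb Z[i]$ within $\sqrt N/12$ of $i\sqrt N/3$. Their number is of order $N/\ell^2$. Let $I$ be the set of $j$ such that $\lambda_j$ is within $\ell/2$ of a center; we say that $j$ belongs to that center. By (\ref{rho}) and (\ref{var}), w.h.p.\ $|I|\ge N/C$.

The number of indices belonging to a given center has second moment $O(\ell^4)$. So if each center is exceptional with probability $o(1)$, uniformly, then by Cauchy--Schwarz the exceptional centers hold only $o(N)$ indices, in mean and hence w.h.p.

\begin{proposition}\label{p}
For each $\varepsilon>0$ there is $A_0$ such that, w.h.p., every $d\in\mathbb C^N$ with $\|\sum_jd_jr_jr_j^T\|^2\le N$ has $|d_j|\le L^{A_0}$ for all but $\varepsilon N$ indices $j\in I$.
\end{proposition}

The proof is a union bound over a net of $e^{CNL}$ coefficient vectors. We move a sparse set of eigenvalues to the top of the triangular form, and show that their Gaussian rows impose of order $NL^2$ constraints on each vector of the net.

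\head{Choice of the rows.}
Let $n=\lceil L^2\rceil$. On the circle of radius $\ell$ around each center, mark $n^2$ equidistant nodes. They form $n$ regular $n$-gons. Call the center \emph{complete} if each of its nodes has an eigenvalue within $L^3$. By (\ref{var}) this fails with probability at most $Cn^2/L^6=o(1)$.

For each node of each complete center, select the nearest eigenvalue. These eigenvalues are distinct, because the nodes are more than $L^4$ apart. They form a list $\mathcal B=(\mu_a)$, and we use the corresponding triangular form. Let $u_j$ be unit eigenvectors of the last block $h'$, and fix the phases of the $r_j$ so that $r_j'=\|r_j'\|u_j$.

For $j\in I$ we have $\sum_a|\lambda_j-\mu_a|^{-2}\le Cn^2L/\ell^2=o(1)$. By (\ref{up}) and Markov's inequality, w.h.p.
\begin{equation}\label{keep}
\text{all but $o(N)$ indices $j\in I$ belong to a complete center and have }\|r_j'\|^2\ge\tfrac12 .
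\end{equation}

\head{Local independence of the eigenvectors.}
For a center $z$, let $\mathcal A_z$ index the eigenvalues of $h'$ within $4\ell$ of $z$. These sets are disjoint. Let $G_z$ be the Gram matrix of $(u_j)_{j\in\mathcal A_z}$. We show that w.h.p.
\begin{equation}\label{gram}
\sum_z\log(1/\det G_z)\le CN\log\ell .
\end{equation}
Extend the list $\mathcal B$ by the eigenvalues of $\mathcal A_z$, in any order. The $u_i$ preceding $u_j$ vanish on the block of $\lambda_j$. So the squared distance from $u_j$ to their span is at least $1/\Gamma_j$, where $\Gamma_j$ is the product of the factors $g_a$ of $r_j$ over the preceding members of $\mathcal A_z$. Thus $1/\det G_z\le\prod_j\Gamma_j$. When the diagonal blocks have norm at most $3\sqrt N$, (\ref{up}) bounds the conditional mean of $\Gamma_j$ by
\[
\Pi_j=\prod_{i\in\mathcal A_z,\ i\ne j}\big(1+C|\lambda_i-\lambda_j|^{-2}\big).
\]
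We have $\log\Gamma_j\le\log\Pi_j+\Gamma_j/\Pi_j$, and the last terms sum to $O_P(N)$ over all $z$ and $j$.

It remains to bound $\sum\log\Pi_j$. Pairs at distance at most one contribute $O(N)$ in mean, by (\ref{rho}). For $\varrho=2,4,8,\dots\le16\ell$, cut $\Omega$ by a grid of squares $\Delta$ of side $\varrho$, holding $n_\Delta$ eigenvalues each. Pairs at distance in $(\varrho/2,\varrho]$ contribute at most
\[
C\varrho^{-2}\sum_\Delta n_\Delta^2\le CN+C\varrho^{-2}\sum_\Delta(n_\Delta-\E n_\Delta)^2 .
\]
By (\ref{var}) the last term has mean at most $CN/\varrho^2$, which is summable over $\varrho$. The left side of (\ref{gram}) is therefore at most $CN\log\ell+O_P(N)$. Since $\ell\to\infty$, (\ref{gram}) follows.

Let $\nu_z$ count the eigenvalues of $G_z$ below $\ell^{-A_1}$. As $\Tr G_z=|\mathcal A_z|$, we have $\det G_z\le\ell^{-A_1\nu_z}e^{|\mathcal A_z|}$. By (\ref{gram}) we can fix $A_1=A_1(\varepsilon)$ so that w.h.p.
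\begin{equation}\label{good}
\sum_z\nu_z\le\varepsilon N/8,\qquad\text{and}\qquad\|Z_a\|_\op\le3\sqrt N\ \text{ for all }a .
\end{equation}
Set $A_0=8A_1+9$. The event (\ref{good}) depends only on the diagonal blocks for the list $\mathcal B$. In the next two steps we condition on these blocks and assume (\ref{good}).

\head{A single coefficient vector.}
Consider vectors $e=(e_j)$, indexed by the eigenvalues of $h'$, with $e_j\in N^{-4}\mathbb Z[i]$ and $|e_j|\le N^4$. There are at most $e^{CNL}$ of them. For a complete center $z$, let $m_z$ count the indices belonging to $z$ with $|e_j|\ge L^{A_0}/3$. Call $e$ \emph{large} if $\sum_zm_z\ge\varepsilon N/2$.

Fix a large $e$, and let $Y$ be the last block column of $\sum_je_j\|r_j'\|^{-2}r_jr_j^T$. Its bottom block is $c'=\sum_je_ju_ju_j^T$, which is fixed by the conditioning. In this column, the equation $hc=ch^T$ reads
\[
Y_ah'^T-Z_aY_a=X_aY_{>a}.
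\]
The spectra of $Z_a$ and $h'$ are disjoint, so this determines the blocks $Y_a$ from the bottom up. In particular $Y_{>a}$ depends only on the $X_b$ with $b>a$. Multiplying by $w_a$ gives
\[
w_aY_a=x_aY_{>a}(h'^T-\mu_a)^{-1}.
\]
The bottom block of $Y_{>a}(h'^T-\mu_a)^{-1}$ is
\[
F_a=\sum_j\frac{e_j}{\lambda_j-\mu_a}\,u_ju_j^T ,
\]
and deleting rows of $F$ only decreases $F^\dagger F$. Integrating over $X_1,X_2,\dots$ in this order with (\ref{laplace}), we get
\begin{equation}\label{chain}
\E\,e^{-\|Y\|^2}\le\prod_a\det(1+\gamma F_a^\dagger F_a)^{-1}.
\end{equation}

\head{Removing the distant eigenvalues.}
Distant eigenvalues could cancel the nearby ones in any single $F_a$. We eliminate them with the rational filter familiar from contour integral eigensolvers \cite{SS}. Take one $n$-gon of a complete center $z$, let $a$ run over its $n$ selected eigenvalues, and put
\[
\chi(\lambda)=\prod_a\frac{\mu_a-z}{\mu_a-\lambda}=\sum_a\frac{\alpha_a}{\mu_a-\lambda},\qquad
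\alpha_a=(\mu_a-z)\prod_{b\ne a}\frac{\mu_b-z}{\mu_b-\mu_a}.
\]
If the $\mu_a$ were exactly at the nodes, we would have $|\alpha_a|=\ell/n$ and $\chi=1/(1-t^n)$ with $|t|=|\lambda-z|/\ell$. Moving them by $L^3$ changes $\alpha_a$, and also $\chi$ on $|\lambda-z|\le\ell/2$, by factors $1+O(n^2L^3/\ell)=1+o(1)$. For $|\lambda-z|\ge4\ell$, each factor of $\chi$ has modulus at most $\frac13+o(1)$. Hence
\[
\sum_a|\alpha_a|^2\le\ell^2,\qquad|\chi|\ge\tfrac12\ \text{ on }|\lambda-z|\le\ell/2,\qquad|\chi|\le N^{-L}\ \text{ on }|\lambda-z|\ge4\ell .
\]

Consider
\[
M=-\sum_a\alpha_aF_a=\sum_j\chi(\lambda_j)e_j\,u_ju_j^T .
\]
The terms with $j\notin\mathcal A_z$ have total norm at most $N^{5-L}\le1$. The remaining sum has the same non-zero singular values as $G_z^{1/2}\Lambda\,(G_z^{1/2})^T$, where $\Lambda=\operatorname{diag}(\chi(\lambda_j)e_j)_{j\in\mathcal A_z}$. At least $m_z$ entries of $\Lambda$ have modulus at least $L^{A_0}/6$. Up to a matrix of rank $\nu_z$, $G_z^{1/2}$ is bounded below by $\ell^{-A_1/2}$. Therefore at least $m_z-2\nu_z$ singular values of $M$ are at least $L^9/6-1\ge\ell/\sqrt\gamma$.

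By Cauchy--Schwarz, $M^\dagger M\le\ell^2\sum_aF_a^\dagger F_a$. For positive semidefinite matrices, $\det(1+P_1+P_2)\le\det(1+P_1)\det(1+P_2)$. So this $n$-gon gives
\[
\prod_a\det(1+\gamma F_a^\dagger F_a)\ge\det(1+\gamma\ell^{-2}M^\dagger M)\ge2^{m_z-2\nu_z}.
\]
Each complete center has $n$ such polygons, and $\sum_z(m_z-2\nu_z)\ge\varepsilon N/4$. By (\ref{chain}), Markov's inequality and a union bound, the conditional probability that some large $e$ has $\|Y\|^2\le4N$ is at most
\begin{equation}\label{union}
e^{CNL+4N}\,2^{-\varepsilon NL^2/4}\longrightarrow0 .
\end{equation}

\head{End of the proof of Proposition \ref{p}.}
By (\ref{sumO}), w.h.p.\ all $O_j\le N^3$. Assume this, as well as (\ref{keep}) and (\ref{good}). Suppose that $c=\sum d_jr_jr_j^T$ has $\|c\|^2\le N$, and that $|d_j|>L^{A_0}$ for more than $\varepsilon N$ indices of $I$.

From $l_j^Tcl_j=d_j(l_j^Tr_j)^2$ we get $|d_j|\le N^{7/2}$. Round $d_j\|r_j'\|^2$ to the nearest point $e_j$ of $N^{-4}\mathbb Z[i]$. By (\ref{keep}), $e$ is large. The eigenvectors coming from the blocks $Z_a$ do not contribute to the last block column of $c$. So by (\ref{Og}) this column differs from $Y$ by at most $N\cdot N^{-4}\cdot N^3=1$ in norm. Then $\|Y\|^2\le4N$, which (\ref{union}) excludes w.h.p. \hfill$\square$

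\head{Proof of the lower bounds.}
We first check that most $j\in I$ have $O_j\ge N/\ell^3$. For a center $z$, put
\[
t_i=(|\lambda_i-z|+\ell)^{-2},\qquad W_z=\sum_{\lambda_i\in\Omega}t_i .
\]
Since $\Omega$ contains the disc of radius $\sqrt N/12$ around $z$, we have $\E W_z\ge\log(N/\ell^2)-C$. By (\ref{var}), $\operatorname{Var}W_z\le C/\ell^2$. So with probability $1-o(1)$, $W_z\ge\log(N/\ell^2)-C$.

Suppose this holds and $j$ belongs to $z$. Use the triangular form for the list of all the other eigenvalues in $\Omega$. We have $t_i\le|\lambda_i-\lambda_j|^{-2}$ and $t_i\le\ell^{-2}$, so (\ref{down}) and (\ref{Og}) give
\[
\E[O_j^{-1}\mid\text{spectrum}]\le\exp\big(-(1-3\ell^{-2})(W_z-\ell^{-2})\big)\le C\ell^2/N .
\]
By Markov's inequality, w.h.p.\ all but $o(N)$ indices of $I$ have $O_j\ge N/\ell^3$.

Fix an absolute $\varepsilon$ such that w.h.p.\ $|I|\ge3\varepsilon N$. Apply Proposition \ref{p} to $h$, and also to $h^T$, which has the same law and the same spectrum. W.h.p., for every $c$ as in (\ref{param}) there is $j\in I$ with
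\begin{equation}\label{three}
|d_j|\le L^{A_0}\|c\|/\sqrt N,\qquad|\tilde d_j|\le L^{A_0}\|c^{-1}\|/\sqrt N,\qquad O_j\ge N/\ell^3 .
\end{equation}
Since $|d_j\tilde d_j|=O_j$, this gives $\kappa(c)\ge N/L^{2A_0+24}$. We take $A=2A_0+25$.

For a type $Q$ symmetry, recall that $h=kh^*k^{-1}$ with $k=1$ or $J$. Then $h^\dagger=k^Th^T(k^T)^{-1}$. So $c=qk^T$ satisfies $h=ch^Tc^{-1}$, and $\kappa(c)=\kappa(q)$.

The first line of (\ref{cor}) follows from $c=(u^Tu)^{-1}$. For the second, $c=s_1$ satisfies $hc=ch^T$, and $s_2=\sum_j\lambda_j\tilde d_j\,l_jl_j^T$. We repeat (\ref{three}) with $s_2$ in place of $c^{-1}$, using $|\lambda_j|\ge\|h\|_\op/18$ for $j\in I$.

\section{Explicit implementations.}

\head{Transposition and pseudo-hermiticity.}
In (\ref{param}), take $|d_j|=O_j^{1/2}$ with independent uniform phases. Averaged over the phases, both $\|c\|^2$ and $\|c^{-1}\|^2$ equal $\sum O_j$. So some choice of phases has
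\[
\kappa(c)\le\frac{\|c\|^2+\|c^{-1}\|^2}{2N}\le\frac1N\sum_jO_j .
\]

In the real and quaternion cases, let $\bar\jmath$ be the index of $\bar\lambda_j$, so that $O_{\bar\jmath}=O_j$. The matrix $q=\sum d_j\,r_jr_{\bar\jmath}^\dagger$ satisfies $hq=qh^\dagger$, and it is hermitian when $d_{\bar\jmath}=\bar d_j$. Its inverse is a combination of the $l_{\bar\jmath}^*\,l_j^T$, with coefficients of modulus $O_j/|d_j|$. Take $|d_j|=O_j^{1/2}$, with one uniform phase for each conjugate pair and one random sign for each real eigenvalue. The cross terms again average to zero, so the same bound holds for $\kappa(q)$. With (\ref{sumO}), this completes the proof of Theorem \ref{t1}. \hfill$\square$

\head{From the quaternion class to the real class.}
Almost surely $h$ has no real eigenvalue. Let $P$ be its spectral projector for the upper half plane, and let $S=2P-1$. Then $S^2=1$ and $JS^*J^{-1}=-S$. So
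\[
k=SJ\quad\text{satisfies}\quad kk^*=1,\qquad kh^*k^{-1}=h,\qquad\kappa(k)=\|S\|^2/N .
\]
Put $R(z)=(z-h)^{-1}$. W.h.p., $2\pi iP$ is the integral of $R$ around the upper half disc of radius $4\sqrt N$, and the arc contributes a matrix of bounded operator norm. We shall prove that for real $x,x'$,
\begin{equation}\label{RR}
\E\,|\Tr R(x)^\dagger R(x')|\le CN/(1+|x-x'|).
\end{equation}
The integral over the diameter then has mean squared norm $O(N^{3/2}L)$, which gives Theorem \ref{t2}.

View $h$ as acting on $\mathbb H^m$, where $m=N/2$ and scalars act on the right. Let $e$ be a coordinate vector, $v=R(x)e$ and $v'=R(x')e$. The left side of (\ref{RR}) is at most $N\,\E|v^\dagger v'|$.

The direction of $v$ is determined by the $m-1$ rows of $x-h$ which annihilate it. The number $1/\|v\|$ is the modulus of the remaining row applied to that direction, that is, of a shifted Gaussian quaternion. Hence $\E\|v\|^3\le C$. This proves (\ref{RR}) for $|x-x'|\le1$.

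In general let $w=R(x')v$, so that $v'=v-(x'-x)w$. Almost surely $v,w$ are independent over $\mathbb H$. Write $w=(u+v\alpha)\beta^{-1}$, with $\alpha,\beta\in\mathbb H$ and $u$ a unit vector orthogonal to $v$; we fix one such $u$ on each quaternionic line. Put
\[
\hat v=v/\|v\|,\qquad\tau=\hat v^\dagger hu .
\]
Expand $v'=\hat vs+ut$. Multiply $hv=xv-e$ and $hv'=x'v'-e$ on the left by $\hat v^\dagger$, and eliminate $\hat v^\dagger h\hat v$. This gives $(x'-x)s=\tau t+\hat v^\dagger e\,(1-s/\|v\|)$, whence
\[
|x-x'|\,|v^\dagger v'|\le|\tau|\,\|v\|\,\|v'\|+\|v\|+\|v'\| .
\]
By H\"older's inequality it remains to show that $\E|\tau|^3\le C$.

The pair $(v,w)$ is the only solution of $(x-h)v=e$, $(x'-h)w=v$. We use the Kac--Rice formula \cite{AW}, which was applied to non-hermitian eigenvectors in \cite{Fyo}. It says that the density of $(v,w)$ is the Gaussian density of $(hv,hw)$ at $(xv-e,\,x'w-v)$, multiplied by the conditional mean of $\det_{\mathbb R}(x-h)\det_{\mathbb R}(x'-h)$. These determinants are taken on $\mathbb R^{4m}$ and are non-negative.

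Fix $v,u,\alpha$ and follow the dependence on $\beta$. The condition on $hw$ reads $(x'-h)(u+v\alpha)=v\beta$, or $hu=\xi-v\beta$ with $\xi$ independent of $\beta$. On the orthogonal complement of $v$ and $u$, the matrix $h$ is unconditioned. There are four factors:
\begin{center}
\begin{tabular}{ll}
\hline
Factor & Dependence on $\beta$\\
\hline
Lebesgue measure $dw$ & $|\beta|^{-4m-4}\,d\beta$\\
Gaussian density & $|\beta|^{4m}\exp(-\|\xi-v\beta\|^2)$\\
$\det_{\mathbb R}(x'-h)$ & $|\beta|^4$\\
$\det_{\mathbb R}(x-h)$ & polynomial of degree at most $4$\\
\hline
\end{tabular}
\end{center}
In the first line, $|\beta|^{-4(m-2)}$ comes from polar coordinates in $v^\perp$, $|\beta|^{-4}$ from $\alpha$, and $|\beta|^{-8}$ from the inversion. The last two lines hold because $\beta$ enters a single quaternionic column, namely $v\beta$ and $xu-\xi+v\beta$ respectively.

The powers of $|\beta|$ cancel, and $\tau=\hat v^\dagger\xi-\|v\|\beta$. So the conditional density of $\tau$ is $p(\tau)e^{-|\tau|^2}$, where $p\ge0$ is a polynomial of degree at most four on $\mathbb R^4$. On the finite dimensional space of polynomials of this degree, the norms $\int|p|e^{-|\tau|^2}$ and $\int|p|\,|\tau|^3e^{-|\tau|^2}$ are equivalent. Hence $\E|\tau|^3\le C$, and Theorem \ref{t2} is proved. \hfill$\square$

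\head{From the antisymmetric class to the symplectic one.}
Let $h^T=-h$, and let $c=f(h)$ with $f(\lambda)=\lambda/|\lambda|$. This matrix commutes with $h$, so $h=-ch^Tc^{-1}$. Since $f$ is odd, $c^T=-c$. Also $c^{-1}=\bar f(h)$. We must bound $\|f(h)\|$ and $\|\bar f(h)\|$.

We use Weyl's integration formula for a Borel subalgebra of $so(N,\mathbb C)$. Let $\Sigma$ be the matrix with ones on the antidiagonal. Then $h$ is unitarily equivalent to an upper triangular matrix $T=-\Sigma T^T\Sigma$, built recursively as
\[
T=\begin{pmatrix}\mu&x&0\\0&T'&-\Sigma x^T\\0&0&-\mu\end{pmatrix}.
\]
The rows $x$ are independent standard complex Gaussian vectors. The $N/2$ numbers $\mu_i$ are independent of them, with density proportional to $\prod_{i<j}|\mu_i^2-\mu_j^2|^2\prod_ie^{-|\mu_i|^2}$; see also \cite{Has}.

With $R(z)=(z-T)^{-1}$, put $\Psi(z,w)=1+\E[\Tr R(z)R(w)^\dagger\mid\mu_1,\mu_2,\dots]$, and define $R',\Psi'$ likewise for $T'$. The three blocks of $R(z)$ above the diagonal are
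\[
\frac{xR'}{z-\mu},\qquad-\frac{R'\Sigma x^T}{z+\mu},\qquad-\frac{xR'\Sigma x^T}{z^2-\mu^2}.
\]
Wick's rule and $(R'(w)\Sigma)^T=-R'(-w)\Sigma$ give
\[
\Psi(z,w)=(1+y_+)(1+y_-)\Psi'(z,w)-y_+y_-\Psi'(z,-w),\qquad y_\pm=\frac1{(z\mp\mu)\overline{(w\mp\mu)}},
\]
starting from $\Psi=1$ in size zero. Set $a_\pm=|z\mp\mu|^{-1}$ and $b_\pm=|w\mp\mu|^{-1}$. Induction on $\max_\pm|\Psi(z,\pm w)|$ yields $|\Psi(z,w)|\le\prod_i(1+\varphi(\mu_i))$, where
\[
\varphi=\max(a_+b_++a_-b_-,\ a_+b_-+a_-b_+)+2a_+a_-b_+b_- .
\]

Let $\psi_i$ be an orthonormal basis of the span of the functions $\mu^{2j}e^{-|\mu|^2/2}$, $j<N/2$, in $L^2(\mathbb C)$. Choose it so that all $\psi_i$ but $\psi_1$ vanish at $z$, and hence at $-z$. The one-point density of the $\mu_i$ is
\[
\sigma=\sum_i|\psi_i|^2\le(1+e^{-2|\mu|^2})/2\pi .
\]
Put $\sigma_0=\sigma-|\psi_1|^2$. Comparing with the reproducing kernel of all Bargmann functions vanishing at $\pm z$ gives $\sigma_0\le(1-e^{-|\mu\mp z|^2})/\pi$. By Andr\'eief's identity and Hadamard's inequality,
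\begin{equation}\label{had}
\E\prod_i(1+\varphi(\mu_i))=\det\Big(\int(1+\varphi)\psi_i\bar\psi_j\Big)\le\Big(1+\int\varphi|\psi_1|^2\Big)\exp\int\varphi\,\sigma_0 .
\end{equation}

Fix $0<\delta<1$ and let $\delta\le|z|,|w|\le4\sqrt N$. As $\varphi$ is even in $w$, we may assume $\varrho:=|z-w|\le t:=|z+w|$, so that $|z|,|w|\le t$. We estimate $\int\varphi\sigma_0$ in three parts.

(a) The terms $a_+b_+$ and $a_-b_-$ contribute equally. For the first, the disc $|\mu-z|\le2(1+\varrho)$ contributes $O(1)$. This follows from $a_+\sigma_0\le C$ if $\varrho\le1$, and from scaling if $\varrho>1$. Outside this disc, $a_+b_+\le a_+^2+2\varrho a_+^3$. So the annulus extending to radius $20\sqrt N$ contributes at most $\log(\sqrt N/(1+\varrho))+C$. Beyond it we have $a_+b_+\le1/N$, while $\int\sigma=N/2$.

(b) The maximum exceeds $a_+b_++a_-b_-$ by the positive part of $(a_+-a_-)(b_--b_+)$. On $|\mu|\le2t$ this is at most $a_+b_-+a_-b_+$, whose integral is $O(1)$ by scaling. Elsewhere it is at most $Ct^2/|\mu|^4$, which also contributes $O(1)$.

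(c) We have $a_+a_-b_+b_-\le(a_++a_-)(b_++b_-)/\max(\delta,|\mu|)^2$ and $(a_++a_-)\sigma_0\le C$. So the last term contributes at most $C_\delta$.

Finally, $\varphi\le C_\delta(a_++a_-)(b_++b_-)$, while $|\psi_1|^2\le1/\pi$ has integral one. Hence $\int\varphi|\psi_1|^2\le C_\delta(1+\log^+\varrho^{-1})$. Inserting these bounds in (\ref{had}),
\begin{equation}\label{kernel}
\E|\Psi(z,w)-1|\le C_\delta N\,\frac{1+\log^+\varrho^{-1}}{(1+\varrho)^2},\qquad\varrho=\min_\pm|z\pm w| .
\end{equation}

Let $f_\delta$ be $f$ times a smooth radial cutoff which equals one on $2\delta\le|z|\le3\sqrt N$ and vanishes outside $\delta\le|z|\le4\sqrt N$. We can arrange that $|\nabla f_\delta|\le C/|z|$. The Cauchy--Pompeiu formula gives $f_\delta(T)=-\pi^{-1}\int\bar\partial f_\delta(z)R(z)\,d^2z$. Therefore
\[
\E\|f_\delta(h)\|^2\le C\iint\frac{\E|\Psi(z,w)-1|}{|z|\,|w|}\,d^2z\,d^2w\le C_\delta NL^2 ,
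\]
where both integrals run over the support of $f_\delta$. In the last step we used $2/|zw|\le|z|^{-2}+|w|^{-2}$: one factor $L$ comes from $\int|z|^{-2}$ and the other from (\ref{kernel}). The same bound holds for $\bar f_\delta$.

Since $\sigma\le1/\pi$, the functions $f_\delta$ and $f$ agree on the spectrum with probability at least $1-4\delta^2-o(1)$. As $\delta$ is arbitrary, $\kappa(c)=O_P(L^2)$. This proves Theorem \ref{t3}. \hfill$\square$

\medskip
Up to logarithms, the three costs $N$, $\sqrt N$ and $1$ are the numbers of eigenvalues in the bulk, near the real axis and near the origin. These are the regions where the local statistics of the corresponding pairs of classes are found to differ \cite{HKKU,Xiao}. This suggests that the power $\sqrt N$ in Theorem \ref{t2} is optimal. We also expect the least cost in Theorem \ref{t3} to diverge with $N$. Neither statement is proved here.

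\end{document}
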